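# A short proof of planar separation for generalized domino-parity inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cook, Espinoza, and Goycoolea showed that a maximally violated generalized domino-parity inequality for the traveling salesman problem can be found in polynomial time. Their theorem assumes that the given point satisfies the subtour constraints and has a planar support graph, and that the numbers of handles, of large teeth, and of halves per tooth are bounded by constants. We give a short, elementary proof under the same assumptions. The exponent in the running time is never larger than theirs, and it is smaller whenever large teeth are allowed. For such points we also separate a superclass of the clique-tree inequalities with at most $h$ handles, $h$ fixed, with an exponent linear in $h$.

## 1 Introduction

Let $G=(V,E)$ be the complete graph on $n\ge3$ nodes. Cutting-plane codes for the symmetric traveling salesman problem (TSP) repeatedly solve a *separation problem*: given $x\in\mathbb R^E$ and a class of inequalities valid for all tours, find a member of the class that $x$ violates. See Applegate et al. [1] for background.

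For disjoint $A,B\subseteq V$, write $E(A:B)$ for the set of edges between $A$ and $B$. Put $\delta(A)=E(A:V\setminus A)$ and $x(F)=\sum_{e\in F}x_e$. Throughout, $x$ is a non-negative vector satisfying the *subtour constraints*

$$x(\delta(A))\ge 2\qquad\text{for all }\emptyset\ne A\subsetneq V.$$

Its *support graph* $G^*=(V,E^*)$, where $E^*=\{e:x_e>0\}$, is therefore connected. We do not need the degree equations.

Separating comb inequalities is NP-hard in general, by a recent result of Finet and Drouin-Touchette [6]. Carr [3] gave a polynomial-time algorithm for clique-tree and bipartition inequalities with fixed numbers of handles and teeth. Fleischer and Tardos [7] brought planar duality to the subject, and Letchford [12] used it to separate the domino-parity inequalities, a superclass of combs, in $O(n^3)$ time when $G^*$ is planar.

Cook, Espinoza, and Goycoolea [5] extended Letchford's class to several handles, obtaining the *generalized domino-parity (GDP) inequalities*. Let $\mathcal D(h,l,r)$ consist of those with at most $h$ handles, at most $l$ large teeth, and at most $r$ halves in each tooth. The main theorem of [5] states that, for fixed $h,l,r$ and planar $G^*$, a maximally violated member of $\mathcal D(h,l,r)$ can be found in time

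$$O\big(n^{\,lr^2+l(h+3)(r+1)+l+3}\big).\tag{1}$$

We keep their plan, which is to enumerate the large teeth and then complete each handle by a parity-constrained $T$-join in the dual. Schlotter and Sebő [15] have given another algorithm for that join problem, but we know of no other proof of the separation theorem. Most of the work in [5] lies in the reduction to joins, and we simplify it in three places.

- In [5], teeth with one half are treated by a three-case replacement argument and Letchford's structure theorem for dominoes. Here they are 3-cuts, and the replacement consists of passing to a minimal subset.
- In [5], the number of terminals of the join is bounded using the four-color theorem. Here one degree count suffices, and it serves for teeth of every size.
- In [5], candidate teeth come from a bound on the number of near-minimum cuts and the enumeration algorithm of Nagamochi et al. [14]. Here they are read off from at most $3n$ spanning trees, constructed in a few lines.

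The proof uses only textbook facts about planar graphs and shortest paths. To reach the exponent 3 when there are no large teeth, we also use minimum-cost flows and linear-time planar shortest paths, following Letchford. Running times count arithmetic operations, with $h,l,r$ constant.

Section 2 defines the inequalities. Section 3 expresses their slack in the planar dual. Section 4 proves the separation theorem (Theorem 8) and applies it to clique trees.

## 2 The GDP inequalities

The material of this section is due to [5]. We include proofs to keep the article self-contained.

### 2.1 Teeth

Consider a *ground set* $T$, with $\emptyset\ne T\subsetneq V$, and $k\ge0$ non-empty proper subsets $T_1,\dots,T_k$ of $T$, called *halves*. The *semicut* of the half $T_j$ is $S_j=E(T_j:T\setminus T_j)$. Each $J\subseteq\{1,\dots,k\}$ divides $T$ into *cells*: two nodes share a cell if no $T_j$ with $j\in J$ separates them.

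We call $\hat T=(T;T_1,\dots,T_k)$ a *tooth*, or multi-domino, in either of two cases.

- Every $J$ gives at least $|J|+1$ cells. Then we set $\beta(\hat T)=1$.
- The halves partition $T$. Then $\hat T$ is *degenerate*, and we set $\beta(\hat T)=k/(k-1)$.

Thus $1\le\beta(\hat T)\le2$. A tooth is a *domino* if $k=1$ and is *large* if $k\ge2$. Its *weight* is

$$w(\hat T)=\beta(\hat T)\big(x(\delta(T))-2\big)+\sum_{j=1}^k\big(x(S_j)-1\big).$$

**Lemma 1.** *For every tooth $\hat T$ and every $J\subseteq\{1,\dots,k\}$,*

$$\beta(\hat T)\big(x(\delta(T))-2\big)+2\sum_{j\in J}\big(x(S_j)-1\big)\ge0.$$

*Moreover, $w(\hat T)\ge0$.*

**Proof:** Suppose that $J$ gives $p$ cells, and let $y$ be the total $x$-value of the edges joining different cells. Adding the subtour constraints of the cells gives

$$x(\delta(T))-2+2y\ge2(p-1).$$

If $p\ge|J|+1$, the claim follows from $y\le\sum_{j\in J}x(S_j)$ and $\beta(\hat T)\ge1$. Otherwise $\hat T$ is degenerate, $p=|J|=k$, and $2y=\sum_jx(S_j)$. In this case multiply by $\beta(\hat T)=k/(k-1)\le2$. Finally, for $J=\{1,\dots,k\}$ the expression in the lemma is at most $2w(\hat T)$. □

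### 2.2 The inequalities and their slack

Take *handles* $H_1,\dots,H_g\subseteq V$, possibly empty, and a finite list $\mathcal T$ of teeth. Repetitions are allowed, as in the algorithm of [5], where the handles choose their dominoes independently. Assign each half of each tooth to one of $1,\dots,g$, so that the number $h_i$ of halves assigned to $i$ is odd.

Let $\mathcal S_i$ be the list of semicuts of the halves assigned to $i$. Let $F_i$ be the symmetric difference of $\delta(H_i)$ and all members of $\mathcal S_i$, and put $\mu^ix=x(F_i)+\sum_{S\in\mathcal S_i}x(S)$. These data define the GDP inequality

$$\sum_{i=1}^g\mu^ix+\sum_{\hat T\in\mathcal T}\beta(\hat T)\,x(\delta(T))\ \ge\ g+\sum_{i=1}^gh_i+2\sum_{\hat T\in\mathcal T}\beta(\hat T).\tag{2}$$

Collecting the semicuts tooth by tooth shows that its *slack*, the left side minus the right side, is

$$\sum_{\hat T\in\mathcal T}w(\hat T)+\sum_{i=1}^gx(F_i)-g.\tag{3}$$

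A member of $\mathcal D(h,l,r)$ is *maximally violated* if its slack is negative and is the least in that class.

**Proposition 2.** *Every tour satisfies (2).*

**Proof:** Let $x$ be the incidence vector of a tour, and put $a_i=\mu^ix-h_i$. Since $\mu^ix\equiv x(\delta(H_i))\equiv0\pmod2$, each $a_i$ is odd. Hence $a_i-1\ge0$ if $a_i>0$, while

$$a_i-1\ge2a_i\ge2\sum_{S\in\mathcal S_i}(x(S)-1)\qquad\text{if }a_i<0.$$

The slack is $\sum_i(a_i-1)+\sum_{\hat T}\beta(\hat T)(x(\delta(T))-2)$. It is non-negative by Lemma 1, applied to each tooth with $J$ indexing the halves assigned to handles with $a_i<0$. □

## 3 Violated GDP inequalities and the planar dual

### 3.1 Counting odd faces

From now on $G^*$ is planar, with a fixed embedding. It has at most $3n$ edges and $O(n)$ faces. For $D\subseteq E$, let $\bar D$ be the subgraph of the dual formed by the edges of $D\cap E^*$ and their ends. The *boundary* $\partial D$ is the set of faces having odd degree in $\bar D$. It has even size, and $\partial(D\,\Delta\,D')=\partial D\,\Delta\,\partial D'$.

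We use planar duality in the following standard form [13]: $\partial D=\emptyset$ if and only if $D\cap E^*=\delta(H)\cap E^*$ for some $H\subseteq V$. Thus, for $D\subseteq E^*$, the cycle space of $\bar D$ consists of the cuts of $G^*$ contained in $D$. These are the cuts defined by unions of components of $G^*-D$, so

$$\text{cycle rank of }\bar D=(\text{number of components of }G^*-D)-1.\tag{4}$$

**Lemma 3.** *Let $V$ be partitioned into $p\ge2$ parts, each connected in $G^*$. If $A$ and $B$ are disjoint and each is a union of parts, then $|\partial E(A:B)|\le2p-4$.*

**Proof:** Let $D$ consist of the edges of $G^*$ joining different parts, and let $\bar D$ have $N$ nodes. By (4), $|D|-N+1\le p-1$. Summing over the nodes of $\bar D$, we get

$$\sum_f(\deg_{\bar D}f-2)=2|D|-2N\le2p-4.$$

The degree of $f$ is the number of times that the closed walk around $f$ changes parts, so it is never 1. If it is 2, the walk passes from one part to another and later returns. Both or neither of these two steps lie in $E(A:B)$. Thus every term of the sum is non-negative, and every face in $\partial E(A:B)$ contributes at least 1. □

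### 3.2 A description of the slack

A *3-cut* is a set $D\subseteq E^*$ such that $G^*-D$ has at least three components. It is *minimal* if no proper subset is a 3-cut. Adding the subtour constraints of the components gives $x(D)\ge3$.

A *piece* is either a single edge $e\in E^*$, with *cost* $x_e$, or a 3-cut $D$, with cost $x(D)-3$. All costs are non-negative. Let $U$ be a set of faces and let $\varepsilon\in\mathbb Z_2$. A *$(U,\varepsilon)$-completion* is a finite list of pieces whose boundaries have symmetric difference $U$ and whose number of 3-cuts has parity $\varepsilon$. Its cost is the sum of the costs of its pieces.

A domino $(T;T_1)$ determines the 3-cut $D=(\delta(T)\cup S_1)\cap E^*$, which separates $T_1$, $T\setminus T_1$, and $V\setminus T$. Since the union is disjoint and $\partial\delta(T)=\emptyset$,

$$x(D)-3=w(\hat T),\qquad\partial D=\partial S_1.\tag{5}$$

The symmetry of these three node sets is familiar; see [12] and Boyd et al. [2]. It is useful here because a single edge set now determines both cost and boundary.

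**Lemma 4.** *Every minimal 3-cut is determined by a domino and has at most two faces in its boundary. Every $(U,\varepsilon)$-completion can be converted into one of equal cost whose 3-cuts are all minimal.*

**Proof:** Restoring one edge lowers the number of components by at most one. Hence a minimal 3-cut leaves exactly three components $A,B,C$ and consists of the edges of $G^*$ between them. It is determined by the domino $(A\cup B;A)$, and the bound on its boundary follows from (5) and Lemma 3 with $p=3$.

For the second statement, replace each 3-cut $D$ by a minimal 3-cut $D'\subseteq D$ together with the single edges of $D\setminus D'$. □

Assume $r\ge1$. A *core* consists of a number $g\le h$, a list $\mathcal T^+$ of at most $l$ large teeth with at most $r$ halves each, and an assignment of their halves to $1,\dots,g$. Every member of $\mathcal D(h,l,r)$ has a core, formed by its large teeth.

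Given a core, let $U_i$ be the symmetric difference of the sets $\partial S$, over the semicuts $S$ of its halves assigned to $i$. Let $\varepsilon_i$ be one plus the number of these halves, modulo 2. A *completed core* is a core together with a $(U_i,\varepsilon_i)$-completion for each $i$. If the completions have costs $c_1,\dots,c_g$, its *value* is

$$\sum_{\hat T\in\mathcal T^+}w(\hat T)+\sum_{i=1}^gc_i-g.\tag{6}$$

**Lemma 5.** *The core of any inequality in $\mathcal D(h,l,r)$ can be completed with value at most the slack of the inequality. Conversely, any completed core yields an inequality in $\mathcal D(h,l,r)$ with slack at most its value.*

**Proof:** Given an inequality, take for each $i$ the edges of $F_i\cap E^*$ and the 3-cuts of the dominoes assigned to $i$. These form a $(U_i,\varepsilon_i)$-completion, by (5) and because $\partial\delta(H_i)=\emptyset$ and $h_i$ is odd. The value (6) is the slack (3) minus the weights of any teeth without halves, and those weights are non-negative.

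Conversely, given a completed core, make its 3-cuts minimal. For each 3-cut in the $i$th completion, add a domino determining it and assign its half to $i$. Then $h_i$ is odd. Let $R_i$ be the set of edges occurring an odd number of times as single-edge pieces of this completion. The symmetric difference of $R_i$ and the members of $\mathcal S_i$ has empty boundary, so it agrees on $E^*$ with some cut $\delta(H_i)$. With this handle we have $F_i\cap E^*=R_i$, and therefore (3) is at most (6). □

## 4 Separation in planar support graphs

By Lemma 5, it suffices to find a completed core of least value, whenever that value is negative.

### 4.1 Step 1: Listing candidate partitions

Enumerating small cuts by deleting a few edges from one of a few spanning trees is a method of Karger [11] and Thorup [17]. In a planar graph, suitable trees can be obtained by contracting heavy parallel classes, a device used by Chekuri and Korula [4] for packing Steiner trees.

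**Lemma 6.** *Fix $K>0$ and put $q=\lfloor5K/2\rfloor$. In $O(n^{q+2})$ time one can list $O(n^{q+1})$ partitions of $V$, each into at most $q+1$ parts connected in $G^*$, with the following property. For every $D\subseteq E$ with $x(D)<K$, there is a listed partition in which every set $X$ with $\delta(X)\cap E^*\subseteq D$ is a union of parts.*

**Proof:** Any contraction of $G^*$ with at least two nodes, with its loops deleted, is planar and so has a node with at most five neighbors. The edges at this node have total $x$-value at least 2. Hence some class $P$ of parallel edges has $x(P)\ge2/5$. Contract $P$, and repeat until one node remains. This gives disjoint sets $P_1,\dots,P_{n-1}\subseteq E^*$ such that any choice of one edge from each is a spanning tree.

For each $i$, divide $[0,1)$ into half-open intervals, one for each $e\in P_i$, of lengths $x_e/x(P_i)\le\frac52x_e$. A number $u\in[0,1)$ selects an edge from every $P_i$, and hence a tree. The tree changes only at left ends of intervals, so at most $|E^*|\le3n$ trees occur. They can be constructed in $O(n^2)$ time. List the partitions into components obtained by deleting at most $q$ edges from one of these trees.

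For uniformly random $u$, the expected number of tree edges in $D$ is at most $\frac52x(D)$. So if $x(D)<K$, one of the trees has at most $q$ edges in $D$. Delete exactly these edges. If $\delta(X)\cap E^*\subseteq D$, no remaining tree edge leaves $X$, so $X$ is a union of parts. □

### 4.2 Step 2: Completing the handles

The next lemma is the pairing argument of [5], written as a recursion. It uses the usual double cover for parity-constrained walks; see Gerards and Schrijver [8].

**Lemma 7.** *Let $\mathcal P$ be a set of $O(n^2)$ pieces, each with at most two faces in its boundary. After $O(n^3)$ preprocessing, the least cost $c(U,\varepsilon)$ of a $(U,\varepsilon)$-completion using pieces of $\mathcal P$ can be computed in time depending only on $|U|$.*

**Proof:** Form a multigraph on the faces. A piece with boundary $\{s,t\}$ becomes an edge $st$, and a piece with empty boundary becomes a loop at an arbitrary face. The parity of a walk is that of its number of 3-cuts. Let $d(s,t,\eta)$ be the least cost of an $s$–$t$ walk of parity $\eta$, or $\infty$ if there is none. These numbers are distances in a graph on the $O(n)$ pairs (face, parity), so the Floyd–Warshall algorithm finds them all in $O(n^3)$ time.

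Clearly $c(\emptyset,0)=0$. We claim that $c(\emptyset,1)=\min_sd(s,s,1)$ and that, for any $s\in U$,

$$c(U,\varepsilon)=\min_{t\in U\setminus\{s\},\ \eta\in\mathbb Z_2}\big[d(s,t,\eta)+c(U\setminus\{s,t\},\varepsilon+\eta)\big].$$

Each finite expression on the right is the cost of a completion of the required kind. Conversely, a completion is a multiset of edges whose set of odd-degree nodes is $U$. If $U=\emptyset$ and $\varepsilon=1$, it decomposes into closed walks, one of which is odd. If $s\in U$, it contains a path from $s$ to another node $t\in U$, of some parity $\eta$. Removing this path leaves a $(U\setminus\{s,t\},\varepsilon+\eta)$-completion. □

**Theorem 8.** *Fix non-negative integers $h,l,r$. Let $x\ge0$ satisfy the subtour constraints and have a planar support graph. One can find a maximally violated member of $\mathcal D(h,l,r)$, or determine that no member is violated, in time*

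- *$O(n^{q+2})$, where $q=\lfloor\frac52(h+l(r+2))\rfloor$, if $l\ge1$ and $r\ge2$;*
- *$O(n^3)$ otherwise.*

*In particular, the bound (1) holds.*

**Proof:** If $h=0$ or $r=0$, there are no handles and (3) is non-negative. So assume $h,r\ge1$.

*Case 1: $l\ge1$ and $r\ge2$.* List the partitions of Lemma 6 for $K=h+l(r+2)$, and proceed as follows.

1. Group the parts of each listed partition into three non-empty classes in every possible way, and form the 3-cut between the classes. For each boundary of size at most two that occurs, keep a cheapest such 3-cut. Let $\mathcal P$ consist of these 3-cuts and all single edges of $E^*$.
2. For each listed partition, form every core whose ground sets and halves are unions of its parts. Evaluate (6) with $c_i=c(U_i,\varepsilon_i)$.
3. If the least value found is negative, return the inequality that Lemma 5 gives for it. Otherwise report that no member is violated.

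For correctness, consider any completed core of negative value. We must show that the algorithm finds a value at least as small. By Lemma 4 we may assume that its 3-cuts are minimal. The tooth weights and piece costs in (6) are non-negative, and their sum is less than $h$.

Each of its 3-cuts $D$ therefore satisfies

$$x(D)<h+3\le K.\tag{7}$$

By Lemma 6, the three components of $G^*-D$ are unions of parts of one listed partition, so $D$ is formed in step 1. Since $|\partial D|\le2$, the set $\mathcal P$ contains a 3-cut with the same boundary and no greater cost.

Next let $D^+$ be the union of all cuts $\delta(T)$ and semicuts $S_j$ of its large teeth. Writing $k(\hat T)$ for the number of halves, and using $\beta(\hat T)\ge1$, we have

$$x(D^+)\le\sum_{\hat T\in\mathcal T^+}\big(w(\hat T)+k(\hat T)+2\big)<h+\sum_{\hat T\in\mathcal T^+}\big(k(\hat T)+2\big)\le K.\tag{8}$$

As $\delta(T_j)\subseteq\delta(T)\cup S_j\subseteq D^+$, Lemma 6 shows that the core is formed in step 2. This proves correctness.

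Each partition gives a bounded number of 3-cuts and cores, and their weights and boundaries take $O(n)$ time to compute. By Lemma 3, $|U_i|\le lr(2q-2)$, so Lemma 7 gives each $c_i$ in constant time. The final completions consist of boundedly many shortest paths in the double cover. They have $O(n)$ pieces, and the inequality can be written out in $O(n^3)$ time. The total is $O(n^{q+2})$. This is within (1), whose exponent is

$$lh(r+1)+l(r^2+3r+4)+3\ \ge\ 3K+3\ >\ q+2.$$

*Case 2: $l=0$ or $r=1$.* The preceding algorithm, run with $K=h+3$, already takes polynomial time. To obtain $O(n^3)$ we build $\mathcal P$ by Letchford's flow method [12].

There are no large teeth, so there are only $h+1$ cores, and every handle needs a $(\emptyset,1)$-completion. In a completed core of negative value, the cheapest completion costs less than 1 and can be used for every handle. Thus only minimal 3-cuts $D$ with $x(D)<4$ matter.

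Any union of three edge-disjoint dual paths between distinct faces $s,t$ has boundary $\{s,t\}$ and cycle rank at least 2. By (4) it is a 3-cut. Conversely, let $D$ be a minimal 3-cut with $x(D)<4$. By (4), $\bar D$ contains two distinct cycles. Each corresponds to a cut, of $x$-value at least 2, so they share an edge. Their union therefore contains three edge-disjoint paths with the same two ends. By minimality, these paths make up all of $D$.

It now suffices to let $\mathcal P$ consist of the single edges and, for each pair $s\ne t$ admitting one, a cheapest union of three edge-disjoint dual $s$–$t$ paths. Such a union is a minimum-cost flow of value 3 with unit capacities. It is found by three shortest-path computations with non-negative reduced costs in planar residual graphs [16]. Single-source shortest paths in a planar digraph with non-negative lengths take linear time, by Henzinger et al. [10]. So $\mathcal P$ is built in $O(n^3)$ time, and Lemmas 7 and 5 finish the proof. □

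The argument also gives a smaller exponent for the clique-tree inequalities of Grötschel and Pulleyblank [9]. A clique tree has $g\ge1$ pairwise disjoint handles and $t$ pairwise disjoint node sets as teeth. Each handle meets an odd number of teeth, each tooth has a node outside all handles, and the intersection graph of the handles and teeth is a tree. Its inequality is

$$\sum_ix(\delta(H_i))+\sum_Tx(\delta(T))\ge2g+3t-1.$$

**Corollary 9.** *Fix $h\ge1$, and let $x\ge0$ satisfy the subtour constraints and have a planar support graph. If $x$ violates a clique-tree inequality with at most $h$ handles, then in $O(n^{\lfloor25h/2\rfloor+2})$ time one can find a GDP inequality that is at least as violated as every such inequality.*

**Proof:** Give each tooth $T$ of the clique tree the non-empty sets $T\cap H_i$ as halves, assigning $T\cap H_i$ to $i$. These teeth have $\beta=1$. The members of $\mathcal S_i$ are disjoint subsets of $\delta(H_i)$, so $\mu^ix=x(\delta(H_i))$. Counting the edges of the tree gives $\sum_ih_i=\sum_{\hat T}k(\hat T)=g+t-1$. Hence (2) is the clique-tree inequality, and $\sum_{\hat T}(k(\hat T)-1)=g-1$.

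It follows that the inequality lies in $\mathcal D(h,h,h)$. Since $k+2\le4(k-1)$ for $k\ge2$, its large teeth satisfy $\sum(k(\hat T)+2)\le4(h-1)$. Run the algorithm of Case 1 with $l=r=h$ and $K=5h$. The correctness argument uses $K$ only in (7) and (8), and both hold for the core of a violated clique-tree inequality. □

By comparison, putting $l=r=h$ in (1) gives an exponent cubic in $h$. The saving comes from (8), which places all the large teeth in a single partition. The algorithm still enumerates these teeth, and we do not know whether an exponent independent of $h$ is possible.
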